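\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\md}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\phat}{\hat{p}}
\newcommand{\ptil}{\tilde{p}}
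\newcommand{\spinf}{p_{\infty}^{\star}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The Exact Rate of Collapse in Recursively Trained Diffusion Models: Sharp Asymptotics and Moment Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model that is repeatedly retrained on fresh data mixed with its own early-stopped samples converges to a collapse distribution. Khelifa, Turner and Venkataramanan identified this limit and bounded the Wasserstein-2 distance to it after $N$ generations by a multiple of $\kappa^N$, where $\kappa=\sqrt{1-\alpha}\,e^{-t_0/2}$, $\alpha$ is the fresh-data proportion and $t_0$ is the truncation time. We determine the true rate. The distance is asymptotic to $C\,((1-\alpha)e^{-mt_0/2})^N$, where $m$ is the lowest order at which the moments of the data differ from the standard Gaussian ones and $C$ is a dual Sobolev norm that we identify. For centered data the rate is thus $\kappa^2$ or smaller. This holds whenever the data have a finite moment of order $2m+\frac{2}{t_0}\log\frac1{1-\alpha}$, and no lower order suffices. Below the threshold we find the worst-case rate, including its polynomial factor. The results need no density and extend to every Wasserstein order in $(1,\infty)$, with analogues for the KL and $\chi^2$ divergences. We also prove a non-asymptotic bound with an explicit constant and an optimal burn-in time, and show that for smooth data the per-generation factor tends to $1-\alpha$ as $t_0\to0$.
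\end{abstract}

\section{Introduction}

The outputs of generative models increasingly end up in the data on which their successors are trained. Iterating this loop can move the models away from the original distribution, an effect known as model collapse \cite{shumailov,alemohammad}. Real data counteract it under various conditions \cite{bertrand,gerstgrasser,turgeman}. In the simplest case, where each model reproduces its training mixture exactly, the error shrinks in each round by the synthetic fraction \cite[Proposition 14]{hardt}.

For diffusion models, the error accumulated over finitely many rounds was bounded in \cite{fu,ktv1}. Khelifa, Turner and Venkataramanan \cite{ktv} then showed that early stopping of the sampler alone produces a nontrivial limit, computed it, and proved geometric convergence. To our knowledge their bound is the best available, and no matching lower bound has been given.

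\paragraph{Setting} We study the error-free recursion of \cite{ktv}. Fix a data distribution $\pdata$ on $\R^d$, a fresh-data proportion $\alpha\in(0,1)$ and a truncation time $t_0>0$. Let $\cU_t\mu$ be the law of $e^{-t/2}\bX+\sqrt{1-e^{-t}}\,\bZ$, with $\bX\sim\mu$ and $\bZ\sim\cN(0,\Id)$ independent. An exact reverse diffusion for the target $\mu$, stopped at $t_0$, outputs $\cU_{t_0}\mu$. The successive models are therefore
\begin{equation}\label{eq:rec}
\phat^0=\pdata,\qquad \phat^{N+1}=\cU_{t_0}\bigl(\alpha\,\pdata+(1-\alpha)\phat^N\bigr).
\end{equation}
The main result of \cite[Theorem 3.1]{ktv} states that, for regular data with finite variance, the unique fixed point is $\spinf=\alpha\sum_{k\ge1}(1-\alpha)^{k-1}\cU_{kt_0}\pdata$ and
\begin{equation}\label{eq:old}
\cW_2(\phat^N,\spinf)\le\kappa^N\,\cW_2(\pdata,\spinf),\qquad \kappa=\sqrt{1-\alpha}\,e^{-t_0/2}.
\end{equation}
We ask:
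\begin{center}
\textit{How fast does $\phat^N$ actually approach $\spinf$, and which properties of the data set the speed?}
\end{center}

\paragraph{Sources of slack} The laws $\phat^N$ and $\spinf$ share all but a fraction $(1-\alpha)^N$ of their mass. The bound \eqref{eq:old} leaves the shared mass in place and moves the rest over a distance of order $e^{-Nt_0/2}$. This loses in two ways. First, it is cheaper to displace a large mass slightly than to carry a small mass the whole way, and this can remove the square root. Second, low-order moments may cancel, which improves the exponential factor.

Spectral considerations suggest the outcome. The recursion is a Markov chain with resetting, and resetting multiplies the nontrivial eigenvalues by $1-\alpha$ \cite{rose,riascos}. Accordingly, Hermite moments of degree $n$ converge at the rate $(1-\alpha)e^{-nt_0/2}$ \cite[Section 5]{ktv}. The spectrum does not determine the Wasserstein rate, however. The first saving requires shared mass to be present where the discrepancy lies, and we show that this can fail in the tails.

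The closest work in method is that of Chen and Niles-Weed \cite{cnw}, who used Hermite expansions and linearized transport to find exact asymptotics for two sub-Gaussian laws under increasing Gaussian smoothing. We borrow both ideas. In our problem most of the mass receives only a bounded amount of smoothing, the linearization takes place at the non-Gaussian law $\spinf$, and only polynomial moments are available.

\paragraph{Contributions}
\begin{itemize}[leftmargin=2.5em]
\item \textbf{Exact rate and constant.} For every $q\in(1,\infty)$ we prove $\cW_q(\phat^N,\spinf)\sim C_q((1-\alpha)e^{-mt_0/2})^N$ under a polynomial tail condition (Theorem~\ref{thm:main}). We also obtain exact asymptotics in KL and $\chi^2$ (Proposition~\ref{prop:kl}).
\item \textbf{Sharp tail threshold.} The tail condition fails to be sufficient if its $o(\cdot)$ is replaced by $O(\cdot)$, and our bound under fewer moments is also optimal (Theorem~\ref{thm:sharp}). Regular power-law tails need far fewer moments (Proposition~\ref{prop:power}).
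\item \textbf{Finitely many generations.} For sub-Gaussian data, up to a factor $3$, the bound \eqref{eq:old} gains $\sqrt{1-\alpha}$ in every generation after an explicit burn-in. A version holds for all finite-variance data, and there is a matching lower bound (Theorem~\ref{thm:finite}).
\item \textbf{Small truncation times.} Under the assumptions of \cite{ktv}, and for $\pdata\ne\cN(0,\Id)$, the ratio $\cW_2(\phat^N,\spinf)/\cW_2(\pdata,\spinf)$ tends to $(1-\alpha)^N$ as $t_0\to0$ (Theorem~\ref{thm:small}).
\end{itemize}

\paragraph{Organization} Section~\ref{sec:background} defines the quantities that enter the rate. Section~\ref{sec:exact} states the main theorem, Section~\ref{sec:tails} establishes its sharpness, and Section~\ref{sec:finite} treats finite $N$. The proofs are in the appendices.

\paragraph{Notation} We write $\cP_r$ for the probability measures on $\R^d$ with finite $r$-th moment, and $\cW_q(\mu,\nu)=\inf(\E|\bY-\bY'|^q)^{1/q}$, the infimum being over couplings of $\mu$ and $\nu$. Absolutely continuous measures are identified with their densities, and integrals without a measure are Lebesgue integrals. Set $\gamma=\cN(0,\Id)$, $\br{x}=1+|x|$, $q'=q/(q-1)$, and
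\[
\beta=1-\alpha,\qquad \rho=e^{-t_0/2},\qquad \theta=\frac2{t_0}\log\frac1{1-\alpha},\qquad \lambda_r=\beta\rho^r\quad(r>0).
\]
Thus $\beta=\rho^\theta$ and $\kappa^2=\lambda_2$. Unless stated otherwise, limits are taken as $N\to\infty$, and positive constants $c,C$ may depend on the data and on all fixed parameters.

\section{Background}\label{sec:background}

\paragraph{The age of a sample} Let $\bX\sim\pdata$, $\bZ\sim\gamma$ and $G$ be independent, with $\Prob(G=k)=\alpha\beta^{k-1}$ for $k\ge1$. Put $\bX_k=\rho^k\bX+\sqrt{1-\rho^{2k}}\,\bZ$. Unrolling \eqref{eq:rec} with the semigroup property, as in \cite{ktv}, gives
\begin{equation}\label{eq:age}
\phat^N=\Law(\bX_{G\wedge N}),\qquad \spinf=\Law(\bX_G),\qquad \phat^N-\spinf=\beta^N\cU_{Nt_0}(\pdata-\spinf).
\end{equation}
These identities hold for any probability measure $\pdata$.

\paragraph{Hermite rank} Let $(H_\bn)_{\bn\in\mathbb N^d}$ be the orthonormal Hermite polynomials of $L^2(\gamma)$. If $\pdata\in\cP_n$, define
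\[
g_n=\sum_{|\bn|=n}\E[H_\bn(\bX)]\,H_\bn .
\]
The \emph{Hermite rank} $m$ of $\pdata$ is the least $n\ge1$ with $\pdata\in\cP_n$ and $g_n\neq0$. We set $m=\infty$ if there is no such $n$. So $m=1$ if the mean is nonzero, and $m=2$ for centered data with covariance other than $\Id$.

\paragraph{Dual Sobolev norms} For a positive probability density $\sigma$ and an integrable $f$ with $\int f=0$, let
\[
\|f\|_{q,\sigma}=\sup\Bigl\{\int\phi f:\ \phi\in C_c^\infty(\R^d),\ \|\nabla\phi\|_{L^{q'}(\sigma)}\le1\Bigr\}.
\]
This norm describes $\cW_q$ to first order near $\sigma$ \cite{ottovillani,peyre,goldfeld}.

\paragraph{Regularity conditions} The standing assumptions of \cite{ktv} are the following.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item $\pdata$ has a smooth, everywhere positive density.
\item $\pdata\in\cP_2$.
\item $\nabla\log\pdata\in L^2(\pdata)$.
\end{enumerate}
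We assume (A1) and (A3) only in Theorem~\ref{thm:small}. In particular, the main theorem covers empirical measures and data on manifolds.

\section{Exact Rate of Collapse in the Error-free Regime}\label{sec:exact}

For $m<\infty$ and $q>1$, define a profile, a constant and a critical moment order by
\begin{equation}\label{eq:defs}
h=\frac{1-\rho^m}{1-\lambda_m}\,g_m\,\gamma,\qquad C_q=\|h\|_{q,\spinf},\qquad r_\star=qm+(q-1)\theta .
\end{equation}
The order $r_\star$ is the solution of $\lambda_{r_\star}=\lambda_m^q$. Our main result separates the contribution of the first non-Gaussian moment from that of the tails (proof in Appendix~\ref{app:main}).

\begin{theorem}[Exact rate of collapse]\label{thm:main}
Let $1<q<\infty$ and let $\pdata\in\cP_q$ have Hermite rank $m$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\pdata\in\cP_r$ with $r\ge q$, and set $\varepsilon_N=\lambda_r^{N/q}N^{-(r-q)/(2q)}$. If $m<r$, then $0<C_q<\infty$ and
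\begin{equation}\label{eq:twosided}
(C_q-o(1))\,\lambda_m^N\;\le\;\cW_q(\phat^N,\spinf)\;\le\;(C_q+o(1))\,\lambda_m^N+o(\varepsilon_N).
\end{equation}
If $m\ge r$, then $\cW_q(\phat^N,\spinf)=o(\varepsilon_N)$.
\item Suppose $m<\infty$ and
\begin{equation}\label{eq:tail}
\Prob(|\bX|>x)=o(\Psi(x))\ \text{ as }x\to\infty,\qquad \Psi(x)=x^{-r_\star}(\log x)^{(r_\star-q)/2},
\end{equation}
as is the case when $\pdata\in\cP_{r_\star}$. Then
\begin{equation}\label{eq:exact}
\lim_{N\to\infty}\frac{\cW_q(\phat^N,\spinf)}{\bigl((1-\alpha)e^{-mt_0/2}\bigr)^N}=C_q\in(0,\infty).
\end{equation}
\end{enumerate}
\end{theorem}

Since $\gamma$ is determined by its moments, \eqref{eq:exact} applies to every $\pdata\ne\gamma$ with all moments finite, for all $\alpha$, $t_0$ and $q$. This includes all bounded data. For $q=2$ we obtain the following comparison with \eqref{eq:old} (proof in Appendix~\ref{app:sharp}).

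\begin{corollary}[Optimal exponents in $\cW_2$]\label{cor:w2}
Every $\pdata\in\cP_2$ satisfies $\cW_2(\phat^N,\spinf)=o(\kappa^N)$. Moreover, for each $r\ge2$,
\[
\max_{\pdata\in\cP_r}\ \limsup_{N\to\infty}\cW_2(\phat^N,\spinf)^{1/N}=\max\Bigl\{(1-\alpha)e^{-t_0/2},\ \sqrt{1-\alpha}\,e^{-rt_0/4}\Bigr\},
\]
and the maximum is attained by a law satisfying (A1)--(A3).
\end{corollary}

No fixed data distribution therefore converges at order $\kappa^N$. The exponent $\kappa$ is the best one valid on all of $\cP_2$, and any further moment lowers it.

\begin{example}[Gaussian mixture]
Let $d=1$ and $\pdata=\frac12\cN(-a,s^2)+\frac12\cN(a,s^2)$ with $a>0$. Then $m=2$, unless $a^2+s^2=1$, in which case $m=4$. For $\alpha=t_0=\frac12$, the bound \eqref{eq:old} has $\kappa\approx0.551$, while the true rates are $\lambda_2\approx0.303$ and $\lambda_4\approx0.184$. In dimension one the constant is a single integral. The identity $H_m\gamma=-(H_{m-1}\gamma)'/\sqrt m$ and \eqref{eq:flux} below give
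\[
C_q=\frac{1-\rho^m}{1-\lambda_m}\,\frac{|\E H_m(\bX)|}{\sqrt m}\Bigl(\int|H_{m-1}\gamma|^q\,(\spinf)^{1-q}\Bigr)^{1/q}.
\]
\end{example}

\subsection{Information divergences}

The profile $h$ also governs the likelihood ratio (proof in Appendix~\ref{app:kl}).

\begin{proposition}[Exact rate in KL and $\chi^2$]\label{prop:kl}
If $m<\infty$ and $\pdata\in\cP_{2m+\theta}$, then
\[
\lim_{N\to\infty}\frac{\chi^2(\phat^N\|\spinf)}{\lambda_m^{2N}}=\lim_{N\to\infty}\frac{2\,\KL(\phat^N\|\spinf)}{\lambda_m^{2N}}=\int\frac{h^2}{\spinf}\in(0,\infty).
\]
\end{proposition}

\section{Sharpness of the Rate under Heavy Tails}\label{sec:tails}

A remote cluster of data produces a train of shrunken copies of itself, one for each age. The model $\phat^N$ contains only the first $N$ of them. If there is almost no other mass near the next copy, filling it requires long-range transport. Placing clusters at a sparse sequence of scales shows that the tail terms in Theorem~\ref{thm:main} are necessary (proof in Appendix~\ref{app:sharp}). Sparse mixtures were used in a similar spirit for smoothed empirical measures in \cite{block}.

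\begin{theorem}[Optimality of the remainder and of the tail condition]\label{thm:sharp}
Fix $d$, $\alpha$, $t_0$, $q>1$ and an integer $m\ge1$. Each statement below holds for some $\pdata$ of Hermite rank $m$ that satisfies (A1) and (A3).
\begin{enumerate}[label=(\roman*)]
\item Given $r\ge q$ with $r>m$ and a positive sequence $\omega_N\to0$, we have $\pdata\in\cP_r$,
\[
\limsup_{N\to\infty}\frac{\cW_q(\phat^N,\spinf)}{\omega_N\,\varepsilon_N}=\infty,\qquad\text{and}\qquad \limsup_{N\to\infty}\KL(\phat^N\|\spinf)^{1/N}\ge\lambda_r .
\]
\item We have $\Prob(|\bX|>x)=O(\Psi(x))$ and $\limsup_N\lambda_m^{-N}\cW_q(\phat^N,\spinf)>C_q$.
\end{enumerate}
\end{theorem}

Part (i) shows that neither $r_\star$ in Theorem~\ref{thm:main} nor $2m+\theta$ in Proposition~\ref{prop:kl} can be lowered. These orders are large when $t_0$ is small. The obstruction comes from gaps in the tails, and it disappears for regular power laws (proof in Appendix~\ref{app:power}).

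\begin{proposition}[Power-law tails]\label{prop:power}
Let $a>q>1$. Suppose that $m<\infty$ and that, outside some ball, $\pdata$ has a density between $c|x|^{-d-a}$ and $C|x|^{-d-a}$. Then \eqref{eq:exact} holds for all $\alpha$ and $t_0$.
\end{proposition}

For example, a Student distribution with nonzero mean and finite variance has $\cW_2$ rate exactly $(1-\alpha)e^{-t_0/2}$.

\section{Rate of Collapse over Finitely Many Generations}\label{sec:finite}

\paragraph{Burn-in} The faster rate is guaranteed once the old components of $\spinf$ overlap. The next result says when this happens (proof in Appendix~\ref{app:finite}). Define
\[
N_\star(R)=\bigl\lceil t_0^{-1}\log(10R^2)\bigr\rceil .
\]

\begin{theorem}[Non-asymptotic rate]\label{thm:finite}
The following hold for every $N\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $R\ge2\sqrt d$ and $\E e^{|\bX|^2/R^2}\le2$, then
\begin{equation}\label{eq:finite}
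\cW_2(\phat^N,\spinf)\le3\,\kappa^N\,(1-\alpha)^{(N-N_\star(R))_+/2}\;\cW_2(\pdata,\spinf).
\end{equation}
\item For any $\pdata\in\cP_2$, with $S=(|\bX|^2+d)^{1/2}$,
\[
\cW_2^2(\phat^N,\spinf)\le9\,\kappa^{2N}\,\E\bigl[S^2(1-\alpha)^{(N-N_\star(2S))_+}\bigr].
\]
\item Let $\pdata=\cN(ae_1,\Id)$ with $a\ge\sqrt d$. Then (i) applies with $R=4a$, and the reverse of \eqref{eq:finite} holds with $3$ replaced by a positive constant that depends only on $\alpha$ and $t_0$.
\end{enumerate}
\end{theorem}

By (iii), both phases in \eqref{eq:finite} occur: decay at rate $\kappa$ up to generation $N_\star$, and at rate $\lambda_1$ afterwards. For fixed $\alpha$ and $t_0$, the burn-in is optimal up to an additive constant.

\paragraph{Small truncation times} Practical samplers use small $t_0$, for which $N_\star$ is large. For smooth data, however, consecutive components then overlap from the start, and the square root disappears already in the first generation (proof in Appendix~\ref{app:small}).

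\begin{theorem}[Exact behavior as $t_0\to0$]\label{thm:small}
Assume (A1)--(A3), and let $I=\E|\nabla\log\pdata(\bX)+\bX|^2$ be the Fisher information of $\pdata$ relative to $\gamma$. For fixed $\alpha\in(0,1)$ and $N\ge0$,
\[
\lim_{t_0\to0}\frac{\cW_2(\phat^N,\spinf)}{t_0}=\frac{(1-\alpha)^N}{2\alpha}\sqrt I .
\]
In particular, if $\pdata\ne\gamma$, then $\cW_2(\phat^N,\spinf)/\cW_2(\pdata,\spinf)\to(1-\alpha)^N$.
\end{theorem}

In the same limit, \eqref{eq:old} gives only $(1-\alpha)^{N/2}$. The case $N=0$ gives the size of the collapse itself, $\cW_2(\pdata,\spinf)=\frac{t_0}{2\alpha}\sqrt I+o(t_0)$, which quantifies \cite[Corollary 3.2(iii)]{ktv}.

\section{Discussion and Future Work}

Two mechanisms compete to set the speed of collapse. In the bulk, the distance is linear in the weight $(1-\alpha)^N$ of the oldest samples and is driven by the first non-Gaussian moment. In isolated parts of the tails, it scales like the $q$-th root of that weight. The contraction factor $\kappa$ reflects the second mechanism in its most extreme form, and $r_\star$ is the moment order at which the first takes over.

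\paragraph{Future directions and limitations} Our results are theoretical and concern the error-free recursion. If generation $i$ adds an error $\delta_i$ in $\cW_2$, the contraction in \cite{ktv} keeps the perturbed model within $\sum_{i<N}\kappa^{N-1-i}\delta_i$ of $\phat^N$. Our rates can thus replace the transient term of their stability bound, but we do not improve its error term. Below $r_\star$ we determine the worst case and the power-law case with $m<\infty$, and a formula for each individual law remains open. It would also be useful to have one estimate that interpolates between Theorems~\ref{thm:finite} and~\ref{thm:small}.

\appendix

\section{Extended Background and Preliminary Results}

\subsection{Linearization of Wasserstein distances}

We use two standard facts. First, $\cW_q^q$ is jointly convex under mixtures \cite[Theorem 4.8]{villani}. The second is the Benamou--Brenier inequality \cite[Theorem 8.3.1]{ags}. Let $q>1$, and let $(\nu_s)_{s\in[0,1]}$ be a weakly continuous curve in $\cP_q$ with positive densities for $0<s<1$. If measurable vector fields $F_s$ satisfy $\frac{\md}{\md s}\int\phi\,\nu_s=\int\nabla\phi\cdot F_s$ for all $\phi\in C_c^\infty$, then
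\begin{equation}\label{eq:bb}
\cW_q(\nu_0,\nu_1)\le\int_0^1\Bigl(\int|F_s|^q\,\nu_s^{1-q}\Bigr)^{1/q}\md s .
\end{equation}
We also note that, by the Hahn--Banach theorem, whenever $\|f\|_{q,\sigma}$ is finite,
\begin{equation}\label{eq:flux}
\|f\|_{q,\sigma}=\min\Bigl\{\|v\|_{L^q(\sigma)}:\ \int\phi f=\int\nabla\phi\cdot v\,\sigma\ \text{ for all }\phi\in C_c^\infty\Bigr\}.
\end{equation}
We say that such a field $v$ represents $f$.

The next proposition is known in close forms \cite{dns,peyre,goldfeld}. We prove the version we need.

\begin{proposition}[Linearization]\label{prop:lin}
Let $q>1$, and let $\sigma,\nu,\nu_N\in\cP_q$ be densities with $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item $\cW_q(\nu,\sigma)\le q\,\|\nu-\sigma\|_{q,\sigma}$.
\item Suppose $\nu_N\to\sigma$ in $L^1$, $\|f\|_{q,\sigma}<\infty$, and $\|b_N^{-1}(\nu_N-\sigma)-f\|_{q,\sigma}\to0$ for some $b_N>0$. Then $\limsup_N b_N^{-1}\cW_q(\nu_N,\sigma)\le\|f\|_{q,\sigma}$.
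\item For $\phi\in C_c^\infty$ there is $C_\phi$, depending only on $\phi$, such that
\[
\int\phi\,(\nu-\sigma)\le\|\nabla\phi\|_{L^{q'}(\sigma)}\cW_q(\nu,\sigma)+C_\phi\,\cW_q(\nu,\sigma)^{q\wedge2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
If $v$ represents $\nu-\sigma$, then \eqref{eq:bb} for the linear interpolation, with $F_s=v\sigma$, gives
\begin{equation}\label{eq:lin}
\cW_q(\nu,\sigma)\le\int_0^1\Bigl(\int|v|^q\Bigl(\frac{\sigma}{(1-s)\sigma+s\nu}\Bigr)^{q-1}\sigma\Bigr)^{1/q}\md s .
\end{equation}
The ratio is at most $(1-s)^{-1}$, and $\int_0^1(1-s)^{-1/q'}\md s=q$. This proves (i).

For (ii), let $v$ attain the minimum in \eqref{eq:flux} for $f$. Adding a minimizer for $b_N^{-1}(\nu_N-\sigma)-f$, we obtain fields $v_N\to v$ in $L^q(\sigma)$ such that $b_Nv_N$ represents $\nu_N-\sigma$. For each $s<1$, the ratio in \eqref{eq:lin} with $\nu=\nu_N$ is bounded by $(1-s)^{-1}$ and tends to $1$ in $\sigma$-measure. Dominated convergence, first in $x$ and then in $s$, proves (ii).

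For (iii), note that
\[
|\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y)|\le C_\phi\min\{|x-y|,|x-y|^2\}\le C_\phi|x-y|^{q\wedge2}.
\]
Integrate against an optimal coupling and apply H\"older's inequality.
\end{proof}

Pointwise bounds are converted into dual Sobolev bounds by a weighted Poincar\'e inequality, of the kind studied in \cite{bobkov}.

\begin{proposition}[From pointwise to dual bounds]\label{prop:poinc}
Let $w$ be a positive multiple of $e^{-b|x|^2}$ or of $\br{x}^{-d-a}$, where $a,b>0$. If $\int f=0$ and $|f|\le w$, then for every positive probability density $\sigma$,
\[
\|f\|_{q,\sigma}\le C_w\Bigl(\int\br{x}^q\,w^q\,\sigma^{1-q}\Bigr)^{1/q}.
\]
\end{proposition}

\begin{proof}
View $w$ as a function of the radius. In both cases $\int_s^\infty w(t)t^{d-1}\md t\le Cs^dw(s)$ for $s\ge1$. Integrating $\nabla\phi$ along rays and using Fubini's theorem, we get
\[
\int_{|x|>1}\bigl|\phi(x)-\phi(x/|x|)\bigr|\,w\le C\int_{|x|>1}|x|\,|\nabla\phi|\,w .
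\]
Let $\bar\phi$ be the mean of $\phi$ on the unit ball $B$. The $L^1$ Poincar\'e and trace inequalities give $\int_B|\phi-\bar\phi|+\int_{\partial B}|\phi-\bar\phi|\le C\int_B|\nabla\phi|$. Since $w$ is integrable, and bounded above and below on $B$,
\[
\int\phi f\le\int|\phi-\bar\phi|\,w\le C\int\br{x}\,|\nabla\phi|\,w .
\]
H\"older's inequality with respect to $\sigma$ completes the proof.
\end{proof}

\subsection{The Mehler kernel}

For $0<u<1$, the density of $\cN(uy,(1-u^2)\Id)$ with respect to $\gamma$ is
\begin{equation}\label{eq:mehler}
M_u(x,y)=(1-u^2)^{-d/2}\exp\Bigl(\frac{2u\,x\cdot y-u^2|x|^2-u^2|y|^2}{2(1-u^2)}\Bigr).
\end{equation}
Mehler's formula \cite{janson} states that $M_u=\sum_{n\ge0}u^n\Gamma_n$, where $\Gamma_n(x,y)=\sum_{|\bn|=n}H_\bn(x)H_\bn(y)$. Note that $g_n(x)=\E\,\Gamma_n(x,\bX)$.

\begin{proposition}[Remainder in Mehler's formula]\label{prop:mehler}
Let $0<\eta\le\frac12$ and $r>0$, and set $u_0=\sqrt{\eta/2}$ and $A=1+2/\eta$. For all $x,y$ and $0<u\le u_0$, we have $|\Gamma_n(x,y)|\le Cu_0^{-n}\br{y}^ne^{\eta|x|^2}$ and
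\[
\Bigl|M_u(x,y)-\sum_{0\le n<r}u^n\Gamma_n(x,y)\Bigr|\le C\,u^r\br{y}^r\,e^{Au^2|y|^2+\eta|x|^2},
\]
where $C$ depends only on $d,\eta,r$.
\end{proposition}

\begin{proof}
The function $z\mapsto M_z(x,y)$ is holomorphic in the unit disc. For $|z|\le u_0$ we have $|1-z^2|\ge\frac12$ and $2|z||x||y|\le\frac\eta2|x|^2+\frac2\eta|z|^2|y|^2$. Hence
\begin{equation}\label{eq:complex}
|M_z(x,y)|\le2^{d/2}e^{\eta|x|^2+A|z|^2|y|^2}.
\end{equation}
Cauchy's estimate on the circle of radius $s=u_0/\br{y}$ gives $|\Gamma_n|\le Cs^{-n}e^{\eta|x|^2}$, which is the first claim. If $u\le s/2$, summing over $n\ge r$ bounds the remainder by $2C(u/s)^re^{\eta|x|^2}$. If $u>s/2$, bound $M_u$ by \eqref{eq:complex} and the subtracted terms by the first claim, and use $1\le(2u/s)^n\le(2u/s)^r$ for $0\le n<r$.
\end{proof}

\section{Intermediate Results}

We first show that, whatever the data, the collapse distribution dominates a Gaussian up to a polynomial factor. This is the shared mass through which the discrepancy will be transported.

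\begin{proposition}[Lower bound on the collapse density]\label{prop:floor}
For any $\pdata$ there is $c>0$ such that $\spinf(x)\ge c\br{x}^{-\theta}\gamma(x)$ for all $x$. Consequently, for $q>1$, the weight $w_q(x)=e^{|x|^2/(4q)}\gamma(x)$ satisfies $\int\br{x}^qw_q^q(\spinf)^{1-q}<\infty$, and
\begin{equation}\label{eq:embed}
\|f\|_{q,\spinf}\le C\sup\frac{|f|}{w_q}\qquad\text{whenever }\int f=0 .
\end{equation}
\end{proposition}

\begin{proof}
Choose $b$ with $\Prob(|\bX|\le b)\ge\frac12$. Given $x$, let $k\ge1$ be the least integer with $\rho^k\le1/\br{x}$. Then $\beta^{k-1}=\rho^{(k-1)\theta}\ge\br{x}^{-\theta}$. For $|y|\le b$, \eqref{eq:mehler} gives $M_{\rho^k}(x,y)\ge\exp\bigl(-(1+b)^2/(2(1-\rho^2))\bigr)$. The first claim follows from $\spinf(x)\ge\alpha\beta^{k-1}\gamma(x)\,\E M_{\rho^k}(x,\bX)$. The integral is then at most $C\int\br{x}^{q+(q-1)\theta}e^{|x|^2/4}\gamma<\infty$, and Proposition~\ref{prop:poinc} gives \eqref{eq:embed}.
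\end{proof}

Next we split the data at a radius that depends on the generation. For $\delta>0$ and $N\ge1$, let
\[
R_N=\delta\sqrt N\,\rho^{-N},\qquad
\ptil^N=\Law\bigl(\bX_{G\wedge N}\mathbf 1_{\{|\bX|\le R_N\}}+\bX_G\mathbf 1_{\{|\bX|>R_N\}}\bigr).
\]
The law $\ptil^N$ differs from $\spinf$ only through data inside the ball of radius $R_N$, and from $\phat^N$ only through data outside it.

\begin{proposition}[Bulk and tail estimates]\label{prop:split}
Let $1<q\le r$ and $\pdata\in\cP_r$. There is $\delta>0$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $m<r$, then $\sup|\lambda_m^{-N}(\ptil^N-\spinf)-h|/w_q\to0$. If $m\ge r$, then $\sup|\ptil^N-\spinf|/w_q=o(\varepsilon_N)$.
\item We have $\|\phat^N-\ptil^N\|_{L^1}=o(\lambda_r^N)$ and, for large $N$,
\[
\cW_q^q(\phat^N,\ptil^N)\le C\lambda_q^N\,\E\bigl[|\bX|^q;\,|\bX|>R_N\bigr].
\]
\end{enumerate}
\end{proposition}

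\begin{proof}
\emph{(i) Bulk.} Apply Proposition~\ref{prop:mehler} with $\eta=1/(4q)$. Take $N$ so large that $\rho^N\le u_0$ and $\delta\sqrt N\ge1$. For $k\ge N$, let $B_k(x)=\E[M_{\rho^k}(x,\bX);|\bX|\le R_N]$. On $\{|\bX|\le R_N\}$ we have $\rho^{2k}|\bX|^2\le\delta^2N$. For $n<r$ we also have
\[
\rho^{kn}\,\E\bigl[\br{\bX}^n;|\bX|>R_N\bigr]\le\rho^{Nn}R_N^{n-r}\,\E\br{\bX}^r\le\rho^{Nr}\,\E\br{\bX}^r .
\]
The first observation controls the remainder in Mehler's formula. The second controls the error made by removing the restriction $|\bX|\le R_N$ from the terms with $n<r$. Hence, uniformly in $x$ and $k\ge N$,
\[
B_k(x)=\sum_{0\le n<r}\rho^{kn}g_n(x)+O\bigl(\rho^{Nr}e^{A\delta^2N}e^{\eta|x|^2}\bigr).
\]
By the memoryless property of $G$, we have $\ptil^N-\spinf=\beta^N\,\E[B_N-B_{N+G}]\,\gamma$. Since $1-\E\rho^{nG}=(1-\rho^n)/(1-\lambda_n)$ for $n\ge1$,
\[
\ptil^N-\spinf=\sum_{1\le n<r}\lambda_n^N\,\frac{1-\rho^n}{1-\lambda_n}\,g_n\gamma+O\bigl((\lambda_re^{A\delta^2})^N\,w_q\bigr).
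\]
Each $g_n\gamma/w_q$ is bounded, and $g_n=0$ for $1\le n<m$. If $m<r$, choose $\delta$ with $\lambda_re^{A\delta^2}<\lambda_m$. If $m\ge r$, the sum vanishes, and we choose $\delta$ with $\lambda_re^{A\delta^2}<\lambda_r^{1/q}$, which is possible because $q>1$.

\emph{(ii) Tail.} The variables defining $\phat^N$ and $\ptil^N$ agree outside the event $\{G>N,\ |\bX|>R_N\}$. This event has probability at most $\beta^NR_N^{-r}\E|\bX|^r=o(\lambda_r^N)$. On it, they differ by $|\bX_G-\bX_N|\le\rho^N(|\bX|+|\bZ|)$. The Wasserstein bound follows by independence once $R_N\ge1$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Upper bounds in (i).} By dominated convergence, $\E[|\bX|^q;|\bX|>R_N]=o(R_N^{q-r})$. Proposition~\ref{prop:split}(ii) therefore gives
\[
\cW_q^q(\phat^N,\ptil^N)=o\bigl(\lambda_q^N\rho^{(r-q)N}N^{-(r-q)/2}\bigr)=o(\varepsilon_N^q).
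\]
If $m\ge r$, then Proposition~\ref{prop:split}(i), \eqref{eq:embed} and Proposition~\ref{prop:lin}(i) give $\cW_q(\ptil^N,\spinf)=o(\varepsilon_N)$, and the triangle inequality concludes.

Now let $m<r$. The function $h$ is nonzero, has integral zero and satisfies $|h|\le Cw_q$. Thus $0<C_q<\infty$ by \eqref{eq:embed}. By Proposition~\ref{prop:split}(i) and \eqref{eq:embed},
\begin{equation}\label{eq:bulkconv}
\lambda_m^{-N}(\ptil^N-\spinf)\to h\quad\text{in $L^1$ and in }\|\cdot\|_{q,\spinf}.
\end{equation}
Proposition~\ref{prop:lin}(ii) and the triangle inequality yield
\begin{equation}\label{eq:upper}
\cW_q(\phat^N,\spinf)\le(C_q+o(1))\lambda_m^N+\cW_q(\phat^N,\ptil^N),
\end{equation}
which proves the upper bound in \eqref{eq:twosided}.

\emph{Lower bound in (i).} By \eqref{eq:bulkconv} and Proposition~\ref{prop:split}(ii), $\lambda_m^{-N}(\phat^N-\spinf)\to h$ in $L^1$. Fix $\phi\in C_c^\infty$ with $\|\nabla\phi\|_{L^{q'}(\spinf)}\le1$. Since $\cW_q(\phat^N,\spinf)\to0$ and $q\wedge2>1$, Proposition~\ref{prop:lin}(iii) gives
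\[
\lambda_m^N\Bigl(\int\phi h+o(1)\Bigr)\le(1+o(1))\,\cW_q(\phat^N,\spinf).
\]
Divide by $\lambda_m^N$, let $N\to\infty$, and take the supremum over $\phi$.

\emph{Part (ii).} Condition \eqref{eq:tail} implies $\pdata\in\cP_r$ for any $r\in(qm,r_\star)$. So the lower bound and \eqref{eq:upper} both apply. Since $r_\star>q$, as $R\to\infty$,
\[
\E[|\bX|^q;|\bX|>R]=R^q\,\Prob(|\bX|>R)+q\int_R^\infty x^{q-1}\Prob(|\bX|>x)\,\md x=o\bigl(R^q\Psi(R)\bigr).
\]
Because $\log R_N=O(N)$, we have $R_N^q\Psi(R_N)=O(\rho^{(r_\star-q)N})$. Proposition~\ref{prop:split}(ii) gives $\cW_q^q(\phat^N,\ptil^N)=o(\lambda_{r_\star}^N)=o(\lambda_m^{qN})$. Inserting this in \eqref{eq:upper} proves \eqref{eq:exact}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kl}}\label{app:kl}

\begin{proof}
Use Proposition~\ref{prop:split} with $q=2$ and $r=2m+\theta$, so that $\lambda_r=\lambda_m^2$. For $N\ge1$ and all $k$, we have $\Prob(G\wedge N=k)\le\Prob(G=k)/\alpha$. Hence both $\phat^N$ and $\ptil^N$ lie between $0$ and $\spinf/\alpha$, and
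\[
\int\frac{(\phat^N-\ptil^N)^2}{\spinf}\le\frac1\alpha\|\phat^N-\ptil^N\|_{L^1}=o(\lambda_m^{2N}).
\]
Let $f_N=\phat^N/\spinf-1$. Since $\int w_2^2/\spinf<\infty$ by Proposition~\ref{prop:floor}, Proposition~\ref{prop:split}(i) now shows that $\lambda_m^{-N}f_N\to h/\spinf$ in $L^2(\spinf)$. This gives the $\chi^2$ limit.

Next, $\KL(\phat^N\|\spinf)=\int f_N^2\,\xi(f_N)\,\spinf$, where $\xi(u)=((1+u)\log(1+u)-u)/u^2$. The function $\xi$ is bounded and continuous on $[-1,\infty)$, with $\xi(0)=\frac12$. As $f_N\to0$ in $\spinf$-measure and $\lambda_m^{-2N}f_N^2$ converges in $L^1(\spinf)$, the KL limit follows.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:w2}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In case (ii), put $r=r_\star$. In this proof $H_n$ denotes the orthonormal univariate Hermite polynomial.

\emph{(a) Construction.} Let $c_0=\frac13\min\{\rho,1-\rho\}$, and fix $L\ge1$ with $e^{-c_0^2L^2/2}<\lambda_{r+1}$. For integers $N_1<N_2<\cdots$, set
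\[
a_j=L\sqrt{N_j}\,\rho^{-N_j},\qquad \ell_j=c_0L\sqrt{N_j},\qquad
\tau_j=\begin{cases}2^{-j}a_j^{-r}&\text{in case (i)},\\ \Lambda\,\Psi(a_j)&\text{in case (ii)},\end{cases}
\]
where $\Lambda$ is a large constant specified in step (d).

By linear independence, there are $\psi_0,\dots,\psi_m\in C_c^\infty(\R)$ with $\E[\psi_i(Z_1)H_n(Z_1)]=\mathbf 1_{\{i=n\}}$ for $0\le i,n\le m$, where $Z_1\sim\cN(0,1)$. Let $\zeta=1/(4\|\psi_m\|_\infty)$ and define
\[
\psi=\zeta\psi_m-\sum_{n=0}^m\Bigl(\sum_j\frac{\tau_ja_j^n}{\sqrt{n!}}\Bigr)\psi_n,\qquad
\pdata=(1+\psi(x_1))\,\gamma+\sum_{j\ge1}\tau_j\,\cN(a_je_1,\Id).
\]
We choose the $N_j$ successively, so large that the following hold:
\begin{itemize}
\item $N_j\ge2^j$, $\ell_{j+1}\ge a_j$ and $\tau_{j+1}\le\tau_j/2$;
\item $\sum_j\tau_ja_j^m$ is small enough to give $\|\psi\|_\infty\le\frac12$, which is possible because $r>m$;
\item in case (i), $\omega_{N_j}\le4^{-j}$.
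\end{itemize}
The mean of $H_n$ under $\cN(a,1)$ is $a^n/\sqrt{n!}$, and the last $d-1$ coordinates under $\pdata$ are standard Gaussian and independent of the first. Hence $\pdata$ is a probability density with $g_n=0$ for $1\le n<m$ and $g_m=\zeta H_m(x_1)$. It is smooth and at least $\gamma/2$. It satisfies (A3) by convexity of Fisher information under mixtures.

\emph{(b) A region that $\phat^{N_j}$ has not reached.} Write $N=N_j$, $\ell=\ell_j$ and $z=\rho^{N+1}a_j=\rho L\sqrt N$, so that $z\ge3\ell$. Let $E=\{x:|x_1-z|<\ell\}$.

Since $\gamma$ is invariant under $\cU_t$, the first part of $\pdata$ contributes at most $\frac32\gamma$ to $\phat^N$. The rest of $\phat^N$ is a mixture of the laws $\cN(\rho^ka_ie_1,\Id)$ with $k\le N$. For $i\ge j$ we have $\rho^ka_i\ge L\sqrt N\ge z+3\ell$. For $i<j$ we have $\rho^ka_i\le\ell\le z-2\ell$. All these centers, and the origin, are at distance at least $\ell$ from $E$. Moreover, $\tau_j\ge\rho^{(r+1)N}$ for large $j$. By the choice of $L$,
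\[
\phat^N(E)\le3e^{-\ell^2/2}=o(\lambda_{r+1}^N)=o(\beta^N\tau_j)\qquad(j\to\infty).
\]
On the other hand, $\spinf\ge\alpha\beta^N\tau_j\,\cN(ze_1,\Id)$. So for large $j$ it gives mass at least $\alpha\beta^N\tau_j/2$ to $\{|x_1-z|<\ell/2\}$. Every coupling must then move mass at least $\alpha\beta^N\tau_j/4$ over a distance at least $\ell/2$. Using also that KL dominates the squared Hellinger distance, we obtain for large $j$
\begin{equation}\label{eq:gap}
\cW_q^q(\phat^N,\spinf)\ge\frac\alpha4\,\beta^N\tau_j\Bigl(\frac\ell2\Bigr)^q,\qquad
\KL(\phat^N\|\spinf)\ge\Bigl(\sqrt{\spinf(E)}-\sqrt{\phat^N(E)}\Bigr)^2\ge\frac\alpha4\,\beta^N\tau_j .
\end{equation}

\emph{(c) Case (i).} We have $\pdata\in\cP_r$ because $\sum_j\tau_ja_j^r<\infty$. At $N=N_j$, \eqref{eq:gap} gives $\cW_q(\phat^N,\spinf)\ge c\,2^{-j/q}\varepsilon_N$, while $\omega_N\le4^{-j}$. Since $2^{-j}\ge1/N$, it also gives $\KL(\phat^N\|\spinf)\ge c\,\lambda_r^NN^{-1-r/2}$. Both claims follow.

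\emph{(d) Case (ii).} The function $\Psi$ is eventually decreasing and $\tau_{j+1}\le\tau_j/2$. So, for large $x$,
\[
\Prob(|\bX|>x)\le3\,\Prob(|\bZ|>x/2)+\sum_{j:\,a_j>x/2}\tau_j\le3\,\Prob(|\bZ|>x/2)+2\Lambda\Psi(x/2)=O(\Psi(x)).
\]
Since $\log a_j\ge N_jt_0/2$, \eqref{eq:gap} gives $\cW_q^q(\phat^N,\spinf)\ge c\Lambda\lambda_{r_\star}^N=c\Lambda\lambda_m^{qN}$ at $N=N_j$ for large $j$. Here $c$ depends on neither $\Lambda$ nor $(N_j)$.

Finally, $\spinf\ge\gamma/2$ and $\int\phi\,H_m(x_1)\gamma=m^{-1/2}\int\partial_1\phi\,H_{m-1}(x_1)\gamma$. Hence $C_q\le2\zeta\|H_{m-1}(Z_1)\|_{L^q}$, a bound that is also independent of $\Lambda$ and $(N_j)$. It suffices to fix $\Lambda$ at the outset so that $(c\Lambda)^{1/q}$ exceeds this bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:w2}]
Apply Theorem~\ref{thm:main}(i) with $q=2$. For $r=2$ we have $\varepsilon_N=\kappa^N$ and $\lambda_1<\kappa$, which gives the first claim. For general $r$, the theorem bounds the upper limit by $\max\{\lambda_1,\lambda_r^{1/2}\}$. For the law in Theorem~\ref{thm:sharp}(i) with $m=1$ and $\omega_N=1/N$, the upper limit is at least $\lambda_r^{1/2}$, and it is at least $\lambda_1$ by \eqref{eq:twosided}.
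\end{proof}

\subsection{Proof of Proposition~\ref{prop:power}}\label{app:power}

\begin{proof}
Since $\pdata\in\cP_m$, we have $m<a$. Fix $r\in(\max\{q,m\},a)$, so that $\pdata\in\cP_r$, and let $w(x)=\br{x}^{-d-a}$.

We first claim that $\spinf\ge cw$. On bounded sets this follows from Proposition~\ref{prop:floor}. For large $|x|$, use $\spinf\ge\alpha\,\cU_{t_0}\pdata$ and keep only the data in the unit ball around $x/\rho$.

Let $\mu_N$ be the restriction of $\pdata$ to $\{|y|>R_N\}$, with $N$ large. For $k\ge N$, the image of $\mu_N$ under $y\mapsto\rho^ky$ has mass at most $CR_N^{-a}\le C\rho^{aN}$. Its density at $z$ is at most $C\rho^{aN}|z|^{-d-a}$. The measure $\cU_{kt_0}\mu_N$ is the convolution of this image with a Gaussian whose variance lies in $[\frac12,1]$. For $|x|\le1$, we bound the convolution by a constant times the mass. For $|x|>1$, we use the density bound on $\{|z|\ge|x|/2\}$, and the mass bound with the Gaussian factor $e^{-|x|^2/8}$ on the complement. This gives $\cU_{kt_0}\mu_N\le C\rho^{aN}w$ uniformly in $k\ge N$. Hence
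\[
|\phat^N-\ptil^N|=\beta^N\bigl|\cU_{Nt_0}\mu_N-\E\,\cU_{(N+G)t_0}\mu_N\bigr|\le C\lambda_a^N\,w .
\]
Since $a>q$, we have $\int\br{x}^qw^q(\spinf)^{1-q}\le C\int\br{x}^qw<\infty$. Proposition~\ref{prop:poinc} gives $\|\phat^N-\ptil^N\|_{q,\spinf}=O(\lambda_a^N)=o(\lambda_m^N)$. So \eqref{eq:bulkconv} holds with $\phat^N$ in place of $\ptil^N$. Proposition~\ref{prop:lin}(ii) and the lower bound in \eqref{eq:twosided} yield \eqref{eq:exact}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
\emph{(i) Sub-Gaussian data.} Let $K=N\wedge N_\star(R)$, $\sigma=\cU_{Kt_0}\spinf$ and $\nu=\cU_{Kt_0}\phat^{N-K}$. The variables $\bX_G$ and $\bX_{G\wedge N}$ agree on $\{G\le K\}$. Conditionally on $G>K$, their laws are $\sigma$ and $\nu$. By convexity and \eqref{eq:age},
\begin{equation}\label{eq:restart}
\cW_2(\phat^N,\spinf)\le\beta^{K/2}\,\cW_2(\nu,\sigma),\qquad \nu-\sigma=\beta^{N-K}\cU_{Nt_0}(\pdata-\spinf).
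\end{equation}
Let $(\bY_0,\bY_1)$ be an optimal coupling of $\spinf$ and $\pdata$. If $N\le N_\star(R)$, then $K=N$. Adding the same noise to $\rho^N\bY_0$ and $\rho^N\bY_1$ gives \eqref{eq:finite} with constant $1$, which is \eqref{eq:old}. From now on let $K=N_\star(R)<N$. Then $u:=\rho^{2K}\le1/(10R^2)\le1/(40d)$.

Let $v_n=1-\rho^{2n}$, let $\mathsf k_n(y,\cdot)$ be the density of $\cN(\rho^ny,v_n\Id)$, and define $Q(y)=\int\mathsf k_N(y,\cdot)^2/\sigma$. Put $\bY_s=(1-s)\bY_0+s\bY_1$. For $\phi\in C_c^\infty$, differentiating in $s$ and applying the Cauchy--Schwarz inequality twice gives
\begin{align}
\int\phi\;\cU_{Nt_0}(\pdata-\spinf)
&\le\rho^N\int_0^1\E\Bigl[|\bY_1-\bY_0|\int|\nabla\phi|\,\mathsf k_N(\bY_s,\cdot)\Bigr]\md s\notag\\
&\le\rho^N\,\|\nabla\phi\|_{L^2(\sigma)}\,\cW_2(\pdata,\spinf)\,\sup_{s\in[0,1]}\bigl(\E\,Q(\bY_s)\bigr)^{1/2}.\label{eq:Q}
\end{align}

To bound $Q$, write $\sigma=\E\,\mathsf k_K(\bY',\cdot)$ with $\bY'\sim\spinf$. Convexity of $t\mapsto1/t$ and a Gaussian integral give
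\[
Q(y)\le\E\int\frac{\mathsf k_N(y,\cdot)^2}{\mathsf k_K(\bY',\cdot)}
=\Bigl(\frac{v_K^2}{v_N(2v_K-v_N)}\Bigr)^{d/2}\,\E\exp\Bigl(\frac{|\rho^Ny-\rho^K\bY'|^2}{2v_K-v_N}\Bigr).
\]
We have $v_K^2\le v_N$ and $2v_K-v_N\ge1-2u$. Also $(1-2u)^d\ge19/20$ and $2u/(1-2u)\le1/(4R^2)$. Therefore
\[
Q(y)\le\sqrt{20/19}\;e^{|y|^2/(4R^2)}\,\E e^{|\bY'|^2/(4R^2)}.
\]
Now $|\bX_G|^2\le|\bX|^2+|\bZ|^2$ and $\E e^{|\bZ|^2/R^2}=(1-2/R^2)^{-d/2}\le\sqrt2$. Thus $\E e^{|\bY'|^2/R^2}\le4$, and by convexity $\E e^{|\bY_s|^2/R^2}\le4$. Jensen's inequality gives
\[
\E\,Q(\bY_s)\le\sqrt{20/19}\cdot4^{1/4}\cdot4^{1/4}\le9/4 .
\]
By \eqref{eq:restart} and \eqref{eq:Q}, $\|\nu-\sigma\|_{2,\sigma}\le\frac32\beta^{N-K}\rho^N\cW_2(\pdata,\spinf)$. Proposition~\ref{prop:lin}(i) now yields
\[
\cW_2(\phat^N,\spinf)\le3\beta^{N-K/2}\rho^N\,\cW_2(\pdata,\spinf).
\]
This is \eqref{eq:finite}, because $\beta^{N-K/2}\rho^N=\kappa^N\beta^{(N-K)/2}$.

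\emph{(ii) General data.} By \eqref{eq:age}, both $\phat^N$ and $\spinf$ are linear in $\pdata$. When $\pdata$ is the point mass at $y$, part (i) applies with $R=2(|y|^2+d)^{1/2}$, and $\cW_2^2(\pdata,\spinf)\le|y|^2+d$. Square \eqref{eq:finite} and average over $y\sim\pdata$, using the joint convexity of $\cW_2^2$.

\emph{(iii) Lower bound.} Since $|\bX|^2\le2a^2+2|\bX-ae_1|^2$ and $8a^2\ge4d$, we have $\E e^{|\bX|^2/(16a^2)}\le e^{1/8}\sqrt2\le2$. So (i) applies with $R=4a$. In the rest of the proof, constants depend only on $\alpha$ and $t_0$.

Let $K=N\wedge N_\star(4a)$, and note that $\rho^Ka\ge\rho/13$. Set $b=\rho^Na$, $\phi(x)=(b-x_1)_+$ and $F(t)=\E(t-Z_1)_+^2$. Since $\cU_{kt_0}\pdata=\cN(\rho^kae_1,\Id)$, the integral of $\phi^2$ under this law is $F(b-\rho^ka)$. The function $F$ is increasing, and for $t\ge0$,
\[
F'(t)=2\,\E(t-Z_1)_+\ge t+(2\pi)^{-1/2},\qquad F(t)\le1+t^2,\qquad F(-t)\le e^{-t^2/2}.
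\]
By \eqref{eq:age} and the first of these bounds,
\[
\int\phi^2\,(\spinf-\phat^N)=\beta^N\,\E\bigl[F(b(1-\rho^G))-F(0)\bigr]\ge c\,\beta^Nb(1+b).
\]
For $k=K-j$ with $j\ge1$, we have $\rho^ka-b\ge s_j:=(\rho^{-j}-1)\rho/13$. Splitting the series for $\spinf$ at $K$ gives
\[
\int\phi^2\,\spinf\le\beta^{K-1}\Bigl(1+b^2+\sum_{j\ge1}\beta^{-j}e^{-s_j^2/2}\Bigr)\le C\beta^K(1+b)^2 .
\]
As $\phi$ is $1$-Lipschitz,
\[
\cW_2(\phat^N,\spinf)\ge\|\phi\|_{L^2(\spinf)}-\|\phi\|_{L^2(\phat^N)}\ge\frac{\int\phi^2\,(\spinf-\phat^N)}{2\|\phi\|_{L^2(\spinf)}}\ge c\,\beta^{N-K/2}\rho^Na .
\]
Finally, coupling $ae_1+\bZ$ with $\rho^Gae_1+\bZ$ shows that $a\ge\cW_2(\pdata,\spinf)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

\begin{proof}
Let $V=-\frac12\log(\pdata/\gamma)$ and $v=\nabla V$, so that $\|v\|_{L^2(\pdata)}=\frac12\sqrt I$. This is the initial velocity of the Ornstein--Uhlenbeck flow \cite{ottovillani}. We let $\cU_t$ act componentwise on $L^1(\R^d)$, where it is a strongly continuous contraction semigroup.

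Let $P_t\phi(y)=\E\phi(e^{-t/2}y+\sqrt{1-e^{-t}}\,\bZ)$. Its generator is $\frac12(\Delta-y\cdot\nabla)$, and $\nabla P_t\phi=e^{-t/2}P_t\nabla\phi$. By (A2) and (A3), both $\nabla\pdata$ and $y\,\pdata$ are integrable. For $\phi\in C_c^\infty$, integration by parts therefore gives
\[
\frac{\md}{\md t}\int\phi\;\cU_t\pdata=\int\nabla P_t\phi\cdot v\,\pdata=\int\nabla\phi\cdot J_t,\qquad J_t=e^{-t/2}\,\cU_t(v\,\pdata).
\]

Let $D=(G-N)_+$, so that $\E D=\beta^N/\alpha$. For $s\in[0,1]$, put $T_s=t_0(G\wedge N+sD)$ and
\[
\nu_s=\E[\cU_{T_s}\pdata],\qquad F_s=\E[D\,J_{T_s}],\qquad \Phi_s=\E\bigl[D^2\,\cU_{T_s}(|v|^2\pdata)\bigr],
\]
where the expectations are over $G$. The curve $(\nu_s)$ joins $\phat^N$ to $\spinf$, and $\frac{\md}{\md s}\int\phi\,\nu_s=t_0\int\nabla\phi\cdot F_s$. The Cauchy--Schwarz inequality gives $|F_s|^2/\nu_s\le\Phi_s$. As $t_0\to0$, strong continuity and dominated convergence show that
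\begin{equation}\label{eq:L1}
\nu_s\to\pdata,\qquad F_s\to\E[D]\,v\,\pdata,\qquad \Phi_s\to\E[D^2]\,|v|^2\pdata\qquad\text{in }L^1([0,1]\times\R^d).
\end{equation}

\emph{Upper bound.} Every sequence $t_0\to0$ has a subsequence along which \eqref{eq:L1} also holds almost everywhere. Since $\pdata>0$, dominated convergence with the $L^1$-convergent majorants $\Phi_s$ gives
\[
\int_0^1\!\!\int\frac{|F_s|^2}{\nu_s}\,\md x\,\md s\;\longrightarrow\;(\E D)^2\,\|v\|^2_{L^2(\pdata)}.
\]
By \eqref{eq:bb} and Jensen's inequality, $\limsup_{t_0\to0}\cW_2(\phat^N,\spinf)/t_0\le\E[D]\,\|v\|_{L^2(\pdata)}$.

\emph{Lower bound.} For $\phi\in C_c^\infty$, \eqref{eq:L1} gives
\[
t_0^{-1}\int\phi\,(\spinf-\phat^N)\longrightarrow\E[D]\int\nabla\phi\cdot v\,\pdata .
\]
Apply Proposition~\ref{prop:lin}(iii) with $\sigma=\phat^N$, which tends to $\pdata$ in $L^1$. The quadratic term is $O(t_0^2)$ by the upper bound, so
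\[
\E[D]\int\nabla\phi\cdot v\,\pdata\le\|\nabla\phi\|_{L^2(\pdata)}\,\liminf_{t_0\to0}\frac{\cW_2(\phat^N,\spinf)}{t_0}.
\]
Take $\phi(x)=\chi(x/R)\,M\tanh(V(x)/M)$, where $\chi\in C_c^\infty$ equals $1$ near the origin. This function lies in $C_c^\infty$ by (A1). Letting $R\to\infty$ and then $M\to\infty$, we have $\nabla\phi\to v$ in $L^2(\pdata)$. The lower limit is therefore at least $\E[D]\,\|v\|_{L^2(\pdata)}=\beta^N\sqrt I/(2\alpha)$.

The last assertion follows by dividing by the case $N=0$, since $I>0$ when $\pdata\ne\gamma$.
\end{proof}

\end{document}
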